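# THE GENERALIZED BANG-BANG PRINCIPLE UNDER HÖLDER-TYPE QUALIFICATIONS FOR A STATE-CONSTRAINED SEMILINEAR PARABOLIC PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a tracking problem without control cost for a semilinear parabolic Dirichlet problem. The distributed control has pointwise bounds, and the state lies between two continuous obstacles which are inactive on the lateral boundary. We prove the generalized bang-bang principle under a Hölder-type qualification, with an arbitrary exponent, on only one of the obstacles. Lagrange multipliers need not exist. As a consequence, no qualification is needed for a one-sided state constraint. For two-sided constraints, the obstacle levels at which some optimal control violates the principle form a set of Hausdorff dimension zero. An example for the heat equation shows that this set can be non-empty.

## 1. INTRODUCTION

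This paper deals with the structure of optimal controls for a semilinear parabolic equation, with constraints $a\le u\le b$ on the control and $\varphi\le y\le\psi$ on the state. The objective is the squared $L^2$-distance of the state to a target $z_d$. The generalized bang-bang principle, which goes back to Tröltzsch [14], asserts that almost everywhere either a constraint is active or the target is met. Bergounioux and Tröltzsch [3, Theorem 5.2] proved it for this problem with $n\le 3$, $\mathcal C^2$ leading coefficients and a $\mathcal C^1$ nonlinearity. They assume a first-order constraint qualification of Zowe–Kurcyusz type. We ask how much of that assumption is needed.

The proof in [3] builds on [2] and starts from a Lagrange multiplier. Multipliers are also known to exist under other hypotheses. Bonnans and Casas [4] and Casas [5] assume a Lipschitz-type stability of the optimal value, which holds for almost every level of the state bound. Christof and Vexler [6] avoid Slater points by a compatibility condition between the bound and the differential operator. We know of no version of the principle for this problem that covers solutions without a multiplier.

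We prove such a version in any dimension, for bounded measurable coefficients and a monotone, locally Lipschitz nonlinearity. The obstacles are continuous and inactive on the lateral boundary. Our conclusion also covers the contact set: almost everywhere, the control is at a bound or the state equals the projection of $z_d$ onto $[\varphi,\psi]$. The results are the following.

- The principle holds if, with respect to *one* obstacle, the optimal value is Hölder stable with *some* exponent, or a Slater condition of *some* finite order holds (Theorem 4.2). This contains Theorem 5.2 of [3].
- With no qualification, it holds after the last time at which the state touches a given obstacle. It thus always holds for one-sided constraints (Corollary 4.1).
- With no qualification, it holds for all $L^p$-local solutions, $p<\infty$, at all obstacle levels outside a set of Hausdorff dimension zero (Corollary 4.2).
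- Theorem 5.2 of [3] becomes false if its qualification is simply deleted, and the time in Corollary 4.1 cannot be lowered (Theorem 5.1).

The idea is to show that a control violating the principle can be improved very cheaply. For every $\theta>0$, violating the state constraints by a small $\delta$ allows us to lower the objective by $\delta^\theta$. This follows from a penalization and Ekeland's principle [7], a familiar combination [4, 5]. The new point is that the penalized adjoint states are allowed to grow at any polynomial rate.

The tool that permits this growth is a quantitative form of the fact that level sets of strict supersolutions are negligible. For the Laplacian, see Frank and Lieb [8], Ambrosio, Ponce and Rodiac [1], and the sublevel set estimates of Steinerberger [13]. Our proof uses Moser's estimates [12] and an iteration at a density point, in the manner of the growth lemmas of De Giorgi and Landis. As we recall it, Gigli and Violo used a related argument for the locality of the Laplacian on metric measure spaces.

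Section 2 fixes the assumptions, and Section 3 contains the estimate for supersolutions. The main results are proved in Section 4. Section 5 gives the examples.

## 2. SETTING OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected Lipschitz domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The problem is to minimize

$$(P)\qquad J(u)=\frac12\int_Q (y_u-z_d)^2\,dx\,dt ,$$

where $y_u$ solves

$$y_t+Ay+f(y)=u\ \text{ in } Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_o\ \text{ in }\Omega, \tag{2.1}$$

subject to

$$u\in U_{ad}=\{u\in L^\infty(Q)\mid a\le u\le b \text{ a.e.}\},\qquad \varphi\le y_u\le\psi\ \text{ in }\bar Q. \tag{2.2}$$

Controls satisfying (2.2) are called feasible. We assume that $z_d\in L^2(Q)$, that $y_o\in\mathcal C(\bar\Omega)$ vanishes on $\partial\Omega$, and that $a\le b$ belong to $L^\infty(Q)$. The obstacles satisfy

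$$\varphi,\psi\in\mathcal C(\bar Q),\qquad \varphi\le\psi\ \text{ in }\bar Q,\qquad \varphi<0<\psi\ \text{ on }\bar\Sigma. \tag{2.3}$$

The operator

$$Ay=-\sum_{i,j=1}^n\partial_{x_i}(a_{ij}\partial_{x_j}y)+a_0y$$

is uniformly elliptic, with $a_{ij},a_0\in L^\infty(Q)$ and $a_0\ge0$. The function $f:\mathbb R\to\mathbb R$ is nondecreasing and locally Lipschitz.

We write $\|\cdot\|_p$ for the norm of $L^p(Q)$, $1_E$ for the characteristic function of $E$, and $z^\pm=\max(\pm z,0)$. The letters $c,C$ denote positive constants. Solutions and supersolutions are weak ones, of class $L^2(H^1)$ with time derivative in $L^2(H^{-1})$.

The following classical facts are the global Hölder estimate and the weak and strong maximum principles ([10, Chapter III], [11, Chapter VI]).

**Lemma 2.1 :** Let $d,h\in L^\infty(Q)$ with $0\le d\le L$. Let $z$ solve $z_t+Az+dz=h$ with zero initial and boundary values.

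(i) There are $\gamma\in(0,1)$ and $C$, depending only on $Q,A,L$, such that $\|z\|_{\mathcal C^{0,\gamma}(\bar Q)}\le C\|h\|_{n+2}$.

(ii) If $h\ge0$, then $z\ge0$. If moreover $h$ does not vanish a.e. in $\Omega\times(0,\tau)$, then $z>0$ in $\Omega\times[\tau,T]$. ■

It is also classical that (2.1) has a unique bounded solution, which is continuous on $\bar Q$ and bounded uniformly for $u\in U_{ad}$. After modifying $f$ outside a large interval, we may therefore assume that it has a global Lipschitz constant $L$. The uniform bound also shows that one-sided constraints are included: take $-\varphi$ or $\psi$ to be a large constant.

We fix $p\in[1,\infty]$. The difference of two states solves an equation as in Lemma 2.1, with $d$ a difference quotient of $f$. Hence, for $u,v\in U_{ad}$,

$$\|y_u-y_v\|_\infty+|J(u)-J(v)|\le C_*\min\big\{\|u-v\|_\infty,\ \|u-v\|_p^{1/(n+2)}\big\}. \tag{2.4}$$

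**Definition 2.1 :** A feasible control $\bar u$, with state $\bar y$, is a *local solution* if it minimizes $J$ among the feasible controls in an $L^p$-neighbourhood of $\bar u$. Put $\Pi z_d=\max(\varphi,\min(z_d,\psi))$. We say that $\bar u$ satisfies the *generalized bang-bang principle* on $G\subset Q$ if

$$(BB)\qquad \bar u=a\quad\text{or}\quad \bar u=b\quad\text{or}\quad \bar y=\Pi z_d\qquad\text{at almost every point of } G .$$

**Remark 2.1 :** On $\{\varphi<\bar y<\psi\}$, the equality $\bar y=\Pi z_d$ means $\bar y=z_d$. So $(BB)$ on this set is the conclusion of [3, Theorem 5.2]. On the contact set it gives further information. For instance, $z_d\ge\psi$ a.e. where $\varphi<\bar y=\psi$ and $a<\bar u<b$.

**Remark 2.2 :** The substitution $(y,u)\mapsto(-y,-u)$ leads to a problem of the same class and exchanges the two obstacles.

## 3. A LOWER BOUND FOR STRICT SUPERSOLUTIONS

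In this section we consider all operators

$$\mathcal Lw=w_t-\operatorname{div}(\mathbf a\nabla w)+dw,\qquad \mathbf a\xi\cdot\xi\ge\nu|\xi|^2,\quad |\mathbf a|\le\Lambda,\quad 0\le d\le\Lambda, \tag{3.1}$$

with measurable coefficients and fixed $\nu,\Lambda>0$. For $X_0=(x_0,t_0)$ we set $Z_r(X_0)=B_r(x_0)\times(t_0-r^2,t_0+r^2)$, and $Z_r=Z_r(0)$. We shall use the local maximum principle ([12], [11, Chapter VI]):

$$\mathcal Lw\ge0\ \text{ in } Z_1\quad\Longrightarrow\quad \operatorname*{ess\,sup}_{Z_{3/4}}w^-\le C\|w\|_{L^1(Z_1)} , \tag{3.2}$$

where $C=C(n,\nu,\Lambda)$.

**Lemma 3.1 :** There are $\varepsilon_0,c_0,C_0>0$, depending only on $n,\nu,\Lambda$, with the following property. If $\mathcal Lw\ge1-h$ in $Z_1$ and $\|h\|_{L^2(Z_1)}\le\varepsilon_0$, then

$$\|w\|_{L^1(Z_1)}\ge c_0,\qquad \|w\|_{L^{1+1/n}(Z_{1/2})}\le C_0\|w\|_{L^1(Z_1)} . \tag{3.3}$$

*Proof.-* We begin with $h=0$. Then $M=\|w\|_{L^1(Z_1)}>0$. With the constant of (3.2), put $W=w+(C+1)M$. Since $d\ge0$, we have $W\ge M$ and $\mathcal LW\ge1$ in $Z_{3/4}$. Moreover $\|W\|_{L^1(Z_{3/4})}\le CM$. Fix $\chi\in\mathcal C_c^\infty(Z_{3/4})$ with $0\le\chi\le1$ and $\chi=1$ on $Z_{1/2}$.

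Let $\zeta$ solve $\mathcal L\zeta=1$ in $Z_{3/4}$ with zero initial and lateral values. By comparison, $\zeta\le W$. The energy identity then gives

$$\nu\iint|\nabla\zeta|^2\le\iint\zeta\le CM .$$

Testing the equation for $\zeta$ with $\chi$ and using Poincaré's inequality, we find

$$|Z_{1/2}|\le\iint\big(-\zeta\chi_t+\mathbf a\nabla\zeta\cdot\nabla\chi+d\zeta\chi\big)\le C\Big(\iint|\nabla\zeta|^2\Big)^{1/2}.$$

Thus $M\ge c$.

Next let $\beta=(n+1)/(n+2)$. We test $\mathcal LW\ge0$ with $\chi^2W^{\beta-1}$ over the times $t>s$, which is allowed because $W\ge M$. This gives

$$\frac1\beta\int(\chi^2W^\beta)(x,s)\,dx+(1-\beta)\nu\iint_{t>s}\chi^2W^{\beta-2}|\nabla W|^2\le C\iint_{Z_{3/4}\cap\{t>s\}}\big(\chi W^{\beta-1}|\nabla W|+W^\beta\big).$$

By the inequalities of Young and Hölder, $V=\chi W^{\beta/2}$ satisfies

$$\sup_s\int V^2(x,s)\,dx+\iint|\nabla V|^2\le CM^\beta .$$

The embedding $L^\infty(L^2)\cap L^2(H_0^1)\subset L^{2(n+2)/n}$ yields $\|W\|_{L^{1+1/n}(Z_{1/2})}\le CM$. This proves (3.3) for $h=0$.

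In the general case, let $\mathcal Lw_1=h$ in $Z_1$ with zero initial and lateral values. Then $\|w_1\|_{L^2(Z_1)}\le C\varepsilon_0$, and the first part applies to $w+w_1$. For small $\varepsilon_0$ this gives the first inequality in (3.3). Since $1+1/n\le2$, it gives the second one up to an additive term $C\varepsilon_0$, which the first inequality allows us to absorb. ■

We call $X_0$ a *density point* of $E$ if $r^{-n-2}|Z_r(X_0)\setminus E|\to0$ as $r\to0$. We call it a *Lebesgue point* of $g\in L^2$ if $r^{-n-2}\int_{Z_r(X_0)}|g-g(X_0)|^2\to0$. By the differentiation theorem for parabolic cylinders, almost every point of $E$ has both properties.

**Theorem 3.1 :** Let $U=Z_R(X_0)$, let $E\subset U$ be measurable and let $g\in L^2(U)$. Assume that $X_0$ is a density point of $E$ and a Lebesgue point of $g$, with $g(X_0)>0$. Then for every $\vartheta>0$ there is $c>0$ such that

$$\int_E|w|\,dx\,dt\ \ge\ c\,\big(1+\|w\|_{L^1(U)}\big)^{-\vartheta} \tag{3.4}$$

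for all operators (3.1) and all $w$ with $\mathcal Lw\ge g$ in $U$.

*Proof.-* Put $m(r)=\int_{Z_r(X_0)}|w|$, $I=\int_E|w|$ and $M=1+\|w\|_{L^1(U)}$. The class (3.1) is preserved by parabolic rescaling with factor $r\le1$. Since $X_0$ is a Lebesgue point, Lemma 3.1 applies to

$$(x,t)\mapsto \frac{w(x_0+rx,\,t_0+r^2t)}{g(X_0)\,r^2}$$

for all $r\le r_0$, where $r_0$ does not depend on $w$ or $\mathcal L$. Scaling back, and using Hölder's inequality on $Z_{r/2}(X_0)\setminus E$, we obtain

$$m(r)\ge c_0\,g(X_0)\,r^{n+4},\qquad m(r/2)\le I+C_0\big(r^{-n-2}|Z_r(X_0)\setminus E|\big)^{1/(n+1)}m(r).$$

Let $N=(n+4)(1+1/\vartheta)$. Since $X_0$ is a density point, there is $r_1\le r_0$, again independent of $w$ and $\mathcal L$, such that

$$m(r/2)\le I+2^{-N}m(r)\qquad\text{for } r\le r_1 .$$

Write $\xi_j=2^{-(n+4)j}$ and $c_1=\min\{1,c_0g(X_0)r_1^{n+4}\}$. Iteration gives

$$c_1\xi_j\le m(2^{-j}r_1)\le 2I+\xi_j^{1+1/\vartheta}M\qquad (j\ge0).$$

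Take the first $j$ with $\xi_j\le(c_1/2M)^\vartheta$. The last term is then at most $c_1\xi_j/2$. Hence

$$4I\ge c_1\xi_j\ge c_12^{-n-4}(c_1/2M)^\vartheta . \qquad ■$$

## 4. OPTIMALITY CONDITIONS WITHOUT MULTIPLIERS

We first turn Theorem 3.1 into a descent result. It involves neither optimality nor the obstacles.

**Theorem 4.1 :** Let $X_0\in Q$ be a density point of a measurable set $E\subset Q$ and a Lebesgue point of $z_d$. Let $U=Z_R(X_0)$ with $\bar U\subset Q$, and let $\eta>z_d(X_0)$, $\rho>0$, $\theta\in(0,1]$. Then there is $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ and every $v\in U_{ad}$ such that

$$a+\rho\le v\le b-\rho\ \text{ a.e. in } E,\qquad y_v\ge\eta\ \text{ in } U,$$

there is $u\in U_{ad}$ with $|u-v|\le\rho1_E$ and

$$J(u)\le J(v)-\delta^\theta,\qquad y_u\le y_v+\delta\ \text{ in }\bar Q,\qquad y_u\ge y_v-\delta\ \text{ in }\bar Q\setminus U. \tag{4.1}$$

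*Proof.-* Fix $\eta'\in(z_d(X_0),\eta)$. Decreasing $\rho$ strengthens the assertion, so we assume $C_*\rho\le(\eta-\eta')/2$. With $\gamma$ from Lemma 2.1, set

$$\sigma=\frac{\gamma}{2\gamma+n+1},\qquad \vartheta=\frac{\sigma\theta}{4},\qquad \lambda=\delta^{-2/\sigma}.$$

All constants below are independent of $v$ and of $\delta\in(0,1)$.

*Step 1: penalization.* Let $\tilde f$ be a mollification of $f$ with $|\tilde f-f|\le1/\lambda$. Then $0\le\tilde f'\le L$. Let $\tilde y_u$ and $\tilde J$ be the corresponding state and objective. By Lemma 2.1,

$$\|\tilde y_u-y_u\|_\infty+|\tilde J(u)-J(u)|\le C/\lambda\le C\delta^2\qquad (u\in U_{ad}). \tag{4.2}$$

The set $\mathcal H=\{h\in L^\infty(Q)\mid |h|\le\rho1_E\}$ is complete for the $L^\infty$-distance, and $v+\mathcal H\subset U_{ad}$. Put $z_h=\tilde y_{v+h}-\tilde y_v$, and define $N(z)=z^+$ in $U$ and $N(z)=z$ in $Q\setminus U$. The functional

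$$\Phi(h)=\tilde J(v+h)+\frac\lambda2\|N(z_h)\|_2^2$$

is nonnegative and differentiable on $L^\infty(Q)$. Its derivative is $\Phi'(h)k=\int_Qq_hk$, where $q_h$ solves

$$-q_t+A^*q+\tilde f'(\tilde y_{v+h})\,q=\tilde y_{v+h}-z_d+\lambda N(z_h),\qquad q|_\Sigma=0,\quad q(T)=0. \tag{4.3}$$

*Step 2: a lower bound for the slope.* Let $h\in\mathcal H$. The energy estimate gives $\|q_h\|_2\le C\lambda$. For small $\delta$, (2.4) and (4.2) show that $\tilde y_{v+h}\ge\eta'$ in $U$. Since $N(z_h)\ge0$ in $U$, the right-hand side of (4.3) is at least $g=\eta'-z_d$ there. We reverse time and apply Theorem 3.1 to $E\cap U$. This yields

$$\int_E|q_h|\ge c_2\lambda^{-\vartheta}=c_2\,\delta^{\theta/2}\qquad\text{for all } h\in\mathcal H. \tag{4.4}$$

Let $\varepsilon=c_2\rho\,\delta^{\theta/2}/4$, and suppose that $\Phi(0)\le\inf_{\mathcal H}\Phi+\varepsilon$. By Ekeland's principle [7], some $h\in\mathcal H$ with $\|h\|_\infty\le\rho/2$ minimizes $\Phi+(2\varepsilon/\rho)\|\cdot-h\|_\infty$ over $\mathcal H$. The direction $-\operatorname{sign}(q_h)1_E$ is admissible at $h$, so $\int_E|q_h|\le2\varepsilon/\rho$. This contradicts (4.4).

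Hence there is $h\in\mathcal H$ with $\Phi(h)<\Phi(0)-\varepsilon$. Since $\Phi(0)=\tilde J(v)\le C$, we get

$$\tilde J(v+h)\le\tilde J(v)-\varepsilon,\qquad \|N(z_h)\|_2^2\le C/\lambda . \tag{4.5}$$

*Step 3: pointwise bounds.* By Lemma 2.1, $\|z_h\|_{\mathcal C^{0,\gamma}(\bar Q)}\le C$. Suppose that $z_h=m>0$ at some point of $\bar Q$. Since $Q$ satisfies a uniform interior cone condition, $z_h\ge m/2$ on a subset of $Q$ of measure at least $c\,m^{(n+1)/\gamma}$. Then (4.5) gives $m^{2+(n+1)/\gamma}\le C/\lambda$, that is, $m\le C\lambda^{-\sigma}=C\delta^2$.

The same argument applies to $-z_h$ in $Q\setminus\bar U$, and shows that $z_h\ge-C\delta^2$ in $\bar Q\setminus U$. In view of (4.2) and (4.5), the control $u=v+h$ satisfies (4.1) for small $\delta$. ■

We now introduce two qualification conditions at a local solution $\bar u$. They are written for the lower obstacle. By Remark 2.2, their counterparts for the upper obstacle may be used instead.

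The first one is a Slater condition of finite order. Here $\tau\in[0,T)$.

$(S_\tau)$ *There are $k\ge1$, $c>0$ and feasible controls $v_j\to\bar u$ in $L^p(Q)$ such that*

$$y_{v_j}-\varphi>c\,\|v_j-\bar u\|_p^k\quad\text{ in }\bar\Omega\times[\tau,T].$$

The second one is a Hölder stability of the optimal value.

$(H)$ *There are $\theta\in(0,1]$, $r,C>0$ and positive numbers $\delta_j\to0$ such that*

$$J(u)\ge J(\bar u)-C\delta_j^\theta\quad\text{ whenever } u\in U_{ad},\ \ \|u-\bar u\|_p\le r,\ \ \varphi-\delta_j\le y_u\le\psi .$$

The classical conditions correspond to $k=1$ and $\theta=1$, with slack or relaxation at both obstacles. Our main result is the following.

**Theorem 4.2 :** Let $\bar u$ be a local solution of $(P)$.

(i) If $(S_\tau)$ holds, then $(BB)$ holds on $\Omega\times(\tau,T)$.

(ii) If $(H)$ holds, then $(BB)$ holds on $Q$.

*Proof.- Step 1: a common form of the hypotheses.* In case (ii), put $\tau=0$ and $v_j=\bar u$. We claim that in both cases there are $\theta\in(0,1]$, $r,C>0$ and positive $\delta_j\to0$ such that

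$$J(u)\ge J(v_j)-C\delta_j^\theta \tag{4.6}$$

for all $u\in U_{ad}$ satisfying

$$\|u-\bar u\|_p\le r,\qquad u=v_j\ \text{ for } t<\tau,\qquad \min(y_{v_j}-\delta_j,\varphi)\le y_u\le\psi . \tag{4.7}$$

In case (ii) this follows from $(H)$, because $\bar y\ge\varphi$. In case (i), let $r$ be a radius of local optimality, $e_j=\|v_j-\bar u\|_p$, and

$$\delta_j=\min\Big\{\min_{\bar\Omega\times[\tau,T]}(y_{v_j}-\varphi),\ \ ce_j^k+1/j\Big\}>ce_j^k .$$

A control satisfying (4.7) has the state $y_{v_j}$ up to time $\tau$, and it respects the obstacles afterwards. It is therefore feasible, and

$$J(u)\ge J(\bar u)\ge J(v_j)-C_*e_j^{1/(n+2)}.$$

This gives (4.6) with $\theta=1/(k(n+2))$.

*Step 2: descent.* Suppose that $(BB)$ fails on $\Omega\times(\tau,T)$. Then there are $\rho>0$ and a subset $G$ of positive measure on which $a+2\rho\le\bar u\le b-2\rho$ and $\bar y-\Pi z_d$ has a fixed strict sign. After passing to a subsequence and shrinking $G$ by Egorov's theorem, we may assume that $a+\rho\le v_j\le b-\rho$ on $G$ for all $j$. Choose $\tau'\in(\tau,T)$ such that

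$$E_0=G\cap\{t<\tau'\}\qquad\text{and}\qquad E=G\cap\{t>\tau'\}$$

both have positive measure.

Assume first that $\bar y>\Pi z_d$ on $G$. Then $\Pi z_d<\psi$ on $G$, so $\bar y>\Pi z_d=\max(z_d,\varphi)$ there. Let $X_0\in E$ be a density point of $E$ and a Lebesgue point of $z_d$. By continuity there are $\eta>z_d(X_0)$, $\kappa>0$ and a cylinder $U=Z_R(X_0)$, with $\bar U\subset Q$, such that

$$\varphi+2\kappa\le\eta\le\bar y-\kappa\quad\text{ in } U.$$

Decrease $\rho$ so that $C_*\rho\le\kappa$ and $\rho\|1_Q\|_p\le r/2$. By (2.4), $y_{v_j}\to\bar y$ uniformly, so $y_{v_j}\ge\eta$ in $U$ for large $j$.

We apply Theorem 4.1 to $v_j$ with the exponent $\theta/2$. The threshold $\delta_0$ does not depend on $j$. The resulting state also satisfies $y_u\ge\eta-C_*\rho\ge\varphi+\kappa$ in $U$. Thus, for all large $j$ and all $\delta<\delta_0$, there is $u\in U_{ad}$ with

$$\begin{gathered}|u-v_j|\le\rho1_E,\qquad J(u)\le J(v_j)-\delta^{\theta/2},\\ \min(y_{v_j}-\delta,\ \varphi+\kappa)\le y_u\le\max(y_{v_j}+\delta,\ \psi-\kappa)\quad\text{ in }\bar Q.\end{gathered} \tag{4.8}$$

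Statement (4.8) is symmetric in the two obstacles, and its derivation did not use (4.6). By Remark 2.2 it therefore also holds when $\bar y<\Pi z_d$ on $G$.

*Step 3: restoring the upper constraint.* Let $\zeta$ solve $\zeta_t+A\zeta+L\zeta=1_{E_0}$ with zero initial and boundary values. By Lemma 2.1, $\zeta$ is continuous, nonnegative, and positive in $\Omega\times[\tau',T]$. Fix $0<\kappa_0<\min_{\bar\Sigma}\psi$. The compact set

$$D=\{(x,t)\in\bar\Omega\times[\tau',T]\mid \psi-\bar y\le\kappa_0\}$$

does not meet $\bar\Sigma$. Hence $K\zeta\ge1$ on $D$ for some $K>0$.

Take $u$ from (4.8) with $\delta=\delta_j/(1+C_*K)$, and put $u'=u-K\delta1_{E_0}$. For large $j$ we have $K\delta\le\rho$. Then $u'\in U_{ad}$ and $|u'-v_j|\le\rho1_G$, so the first two conditions in (4.7) hold for large $j$. The comparison principle and (2.4) give

$$y_u-C_*K\delta\le y_{u'}\le y_u-K\delta\zeta . \tag{4.9}$$

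Since $C_*K\delta\le\kappa$, the left inequality and (4.8) imply $y_{u'}\ge\min(y_{v_j}-\delta_j,\varphi)$.

It remains to check $y_{u'}\le\psi$, which we do in three regions.

- For $t\le\tau'$ we have $y_{u'}\le y_u=y_{v_j}\le\psi$.
- On $D$ we have $y_{u'}\le y_u-\delta\le\psi$, by (4.8) and (4.9).
- At the remaining points $y_{v_j}+\delta\le\bar y+\kappa_0<\psi$ for large $j$, so $y_{u'}\le y_u\le\psi$.

Thus $u'$ satisfies (4.7). On the other hand,

$$J(u')\le J(v_j)-\Big(\frac{\delta_j}{1+C_*K}\Big)^{\theta/2}+\delta_j .$$

This contradicts (4.6) for large $j$. ■

**Remark 4.1 :** Theorem 4.2 contains [3, Theorem 5.2]. In that theorem $f\in\mathcal C^1$, $y_o=0$, and $\varphi+\rho\le0\le\psi-\rho$ for some $\rho>0$. Let $\mathcal L=\partial_t+A+f'(\bar y)$. For each bounded $w$, the qualification (5.4) of [3] provides $\lambda>0$, $u_w\in U_{ad}$ and a function $y_w$ with zero initial and boundary values, such that

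$$\varphi\le y_w\le\psi,\qquad \mathcal L(y_w-\bar y)=u_w-\bar u+w/\lambda .$$

Take $w=\mathcal L\bar y$, which is bounded. The state of $\bar u+s(u_w-\bar u)$ is then

$$(1-s-s/\lambda)\,\bar y+s\,y_w+o(s),$$

uniformly in $\bar Q$. For small $s>0$ it lies between the obstacles, at distance at least $s\rho/(2\lambda)$ from both. Hence $(S_0)$ holds with $k=1$.

The next two results assume no qualification. Let $t_\varphi$ be the last time at which $\bar y$ touches $\varphi$, with $t_\varphi=0$ if there is no contact. Define $t_\psi$ in the same way.

**Corollary 4.1 :** Every local solution satisfies $(BB)$ on $\Omega\times(\min(t_\varphi,t_\psi),T)$. In particular, for a one-sided state constraint every local solution satisfies $(BB)$ on $Q$.

*Proof.-* For each $\tau\in(t_\varphi,T)$, condition $(S_\tau)$ holds with $v_j=\bar u$. Apply Theorem 4.2 and let $\tau$ decrease to $t_\varphi$. The argument for $t_\psi$ is symmetric. ■

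Now fix $\beta\ge0$, and let $(P_s)$ be the problem with the obstacles $\varphi-s$ and $\psi+\beta s$. The choice $\beta=0$ moves only one obstacle.

**Corollary 4.2 :** Let $p<\infty$. Let $\mathcal N$ be the set of all $s$ such that $(P_s)$ satisfies (2.3) and has a local solution violating $(BB)$ on $Q$. Then $\mathcal N$ has Hausdorff dimension zero.

*Proof.-* Let $\mathcal B$ be a countable base of the $L^p$-topology of $U_{ad}$, and let $M=\sup_{U_{ad}}J$. For $B\in\mathcal B$ and $s\in\mathbb R$, put

$$V_B(s)=\inf\{J(u)\mid u\in B\text{ is feasible for }(P_s)\},$$

with $\inf\emptyset=M$. This is a nonincreasing function with values in $[0,M]$. Fix $\theta\in(0,1]$, and for integers $m\ge1$ define

$$\mathcal N_{B,m}=\{s\mid V_B(s)-V_B(s+\delta)\ge\delta^\theta\ \text{ for all } 0<\delta\le1/m\}.$$

Let $s\in\mathcal N$, and let $\bar u$ be a corresponding local solution. Choose $B\in\mathcal B$ with $\bar u\in B$ and $V_B(s)=J(\bar u)$. Then choose $r>0$ such that $B$ contains the closed $r$-ball of $U_{ad}$ around $\bar u$. By Theorem 4.2, condition $(H)$ with these $r,\theta$ and $C=1$ fails for every sequence $\delta_j\to0$. Hence $V_B(s+\delta)\le V_B(s)-\delta^\theta$ for all small $\delta$. So $\mathcal N$ is covered by the countably many sets $\mathcal N_{B,m}$.

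If $l$ points of $\mathcal N_{B,m}$ have mutual distances at least $\delta$, where $\delta\le1/m$, then monotonicity gives $l\delta^\theta\le M$. Therefore $\mathcal N_{B,m}$ is covered by at most $M\delta^{-\theta}$ intervals of length $2\delta$, and its dimension is at most $\theta$. The same bound follows for $\mathcal N$, and $\theta$ was arbitrary. ■

## 5. EXAMPLES

Throughout this section,

$$\Omega=(0,1),\qquad Ay=-y_{xx},\qquad f=0,\qquad y_o=0,\qquad \varphi=-1,\qquad\psi=1 . \tag{5.1}$$

In each example we choose $\bar y\in\mathcal C^\infty(\bar Q)$ with $|\bar y|\le1$, zero initial and boundary values, and prescribed contact sets. We put $\bar u=\bar y_t-\bar y_{xx}$. For another control $u$ we write $v=u-\bar u$ and $z=y_u-\bar y$. Then $z_t-z_{xx}=v$, with $z_t,z_{xx}\in L^2(Q)$.

### 5.1. Hölder stability without a multiplier

Let $\bar y=1$ only at $P_1=(1/4,T)$, and $\bar y=-1$ only at $P_2=(3/4,T)$. For $t<T/2$, let $[a,b]=[\bar u,\bar u+1]$ if $x<1/2$, and $[a,b]=[\bar u-1,\bar u]$ if $x>1/2$. For $t>T/2$, let $a=b=\bar u$. The target is $z_d=\bar y-1_{\{t<T/4\}}$.

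Write $z(P_i)=\int_Q\Gamma_iv$ by means of the Dirichlet heat kernel. The function $\Gamma=\Gamma_1-\Gamma_2$ is odd about $x=1/2$, and on $(0,1/2)$ it is the Dirichlet heat kernel of that interval. Thus $\Gamma v\ge0$ for $u\in U_{ad}$, and Hopf's lemma gives $|\Gamma|\ge c|\sin2\pi x|$ for $t<T/2$. If $-1-\delta\le y_u\le1$, then

$$\int_Q|\Gamma|\,|v|=z(P_1)-z(P_2)\le\delta .$$

Treating the sets $\{|\Gamma|\le\sqrt\delta\}$ and $\{|\Gamma|>\sqrt\delta\}$ separately, we get $\|v\|_1\le C\sqrt\delta$. Hence $|J(u)-J(\bar u)|\le C\|z\|_1\le C\sqrt\delta$. So $\bar u$ is optimal, and $(H)$ holds with $\theta=1/2$.

A Lagrange multiplier would be a measure carried by $\{P_1,P_2\}$. The adjoint state would be $q=q_0+m_1\Gamma_1-m_2\Gamma_2$, where $q_0>0$ for $t<T/4$ and $q_0=0$ for $t>T/4$. The variational inequality for the control forces $q(1/2,t)=0$ for $t<T/2$. On this line $\Gamma_1=\Gamma_2>0$. The times $t>T/4$ give $m_1=m_2$, and the times $t<T/4$ then give a contradiction. Thus $(H)$ does not imply the existence of a multiplier.

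### 5.2. Failure of the principle for two obstacles

**Theorem 5.1 :** Assume (5.1), and let $t_2\in(0,T]$ and $\varepsilon\in(0,t_2)$. There are $a,b,z_d\in L^\infty(Q)$, with $b-a\equiv2$, such that $(P)$ has a unique global solution $\bar u$ with the following properties.

(i) The state $\bar y$ is smooth, touches $\varphi$ at exactly one point, and satisfies $\min(t_\varphi,t_\psi)=t_2$.

(ii) On a subset of $\Omega\times(0,t_2)$ of measure greater than $t_2-\varepsilon$,

$$\bar u=\frac{a+b}2,\qquad \varphi<\bar y<\psi,\qquad \bar y-z_d=1 .$$

*Proof.-* Choose $0<t_1<t_2$, $0<x_1<x_2<1$ and a compact nowhere dense set $F\subset[t_1,t_2]$, containing $t_1$ and $t_2$, such that $x_1|F|>t_2-\varepsilon$. Let $\bar y$ have the contact sets

$$\{\bar y=1\}=\{x_1\}\times[t_1,T],\qquad \{\bar y=-1\}=\{(x_2,t_2)\}.$$

On each component $I=(s_1,s_2)$ of $[t_1,t_2]\setminus F$ we use Tychonoff's construction (see [9, Chapter 7]). The function

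$$g(t)=\exp\big(-(t-s_1)^{-2}-(s_2-t)^{-2}\big)$$

vanishes to infinite order at both ends of $I$, and $|g^{(j)}|\le C_I^{j+1}(j!)^{3/2}$. Therefore

$$q_I(x,t)=\sum_{j\ge0}(-1)^jg^{(j)}(t)\frac{x^{2j+1}}{(2j+1)!}$$

is smooth on $\mathbb R\times\bar I$, entire in $x$, and solves $q_t+q_{xx}=0$. It vanishes for $x=0$ and for $t\in\{s_1,s_2\}$. Since $\partial_xq_I(0,t)=g(t)>0$ in $I$, we have $q_I\ne0$ a.e. in $\Omega\times I$.

Let $R=(0,x_1)\times(t_1,t_2)$, and define

$$\sigma=1\ \text{ in } Q\setminus R,\qquad \sigma=\operatorname{sign}q_I\ \text{ in }(0,x_1)\times I,\qquad \sigma=0\ \text{ in the rest of } R .$$

We set

$$a=\bar u-1-\sigma,\qquad b=\bar u+1-\sigma,\qquad z_d=\bar y-1_R .$$

Then $\bar u$ is feasible, (i) holds, and the relations in (ii) hold a.e. on $(0,x_1)\times F$. Moreover, $\sigma v\le0$ for every $u\in U_{ad}$. We claim that $z=0$ for $t\le t_2$ whenever $u$ is feasible.

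Outside $R$ we have $v\le0$, so $z\le0$ for $t\le t_1$. The upper constraint gives $z(x_1,t)\le0$ for $t\ge t_1$. By the maximum principle, $z\le0$ in $[x_1,1]\times[t_1,t_2]$. But the lower constraint gives $z(x_2,t_2)\ge0$. The strong maximum principle now yields

$$z=0\quad\text{ in }[x_1,1]\times[t_1,t_2]. \tag{5.2}$$

Applied again at $(x_2,t_1)$, it shows that $z=0$ for $t\le t_1$.

Next fix a component $I$ and integrate by parts. By (5.2) and the properties of $q_I$, all boundary terms vanish, so

$$\int_{\Omega\times I}q_I\,v=-\int_{\Omega\times I}z\,(\partial_tq_I+\partial_x^2q_I)=0 .$$

Here $v=0$ for $x>x_1$ by (5.2), and $q_Iv\le0$ for $x<x_1$. Hence $v=0$ a.e. in $\Omega\times I$. So $z$ solves the homogeneous heat equation there and is analytic in $x$. By (5.2), $z=0$ in $\Omega\times I$. The union of the intervals $I$ is dense in $[t_1,t_2]$ and $z$ is continuous, which proves the claim.

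For every feasible $u$ we thus have $J(u)=\frac12|R|+\frac12\|z\|_2^2$. Hence $\bar u$ is the unique global solution. ■

These data satisfy every hypothesis of [3, Theorem 5.2] except its qualification (5.4). They show that a single point of contact with the second obstacle can destroy the principle on nearly all of the earlier part of $Q$. They also show that the set $\mathcal N$ of Corollary 4.2 can be non-empty.

A variant shows that the power in $(H)$ cannot be replaced by an arbitrary modulus of continuity.

**Proposition 5.1 :** Theorem 4.2 (ii) is false if $\delta_j^\theta$ is replaced by $|\log\delta_j|^{-1/2}$ in $(H)$.

*Proof.-* Keep $\bar y$ and $z_d$ from the previous proof, with $t_2=T$. Let $F\subset(t_1,T)$ now be an affine copy of the Smith–Volterra–Cantor set, in whose construction gaps of length $4^{-m}$ are removed at stage $m$. It has positive measure. Let $[a,b]=[\bar u-1,\bar u+1]$ on $(0,x_1)\times F$, and $a=b=\bar u$ elsewhere. Then $\bar u$ violates $(BB)$.

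Let $u\in U_{ad}$ and $-1-\delta\le y_u\le1$. Then $|z|\le T$, and $z=0$ for $t\le t_1$. For $x>x_1$ the function $-z$ is a nonnegative solution of the heat equation, with $-z(x_2,T)\le\delta$. By Harnack's inequality, $|z|\le C\delta$ for $x$ in a fixed interval around $x_2$ and $t\le\max F$.

Let $s$ be the right end of a gap of $F$ of length at least $\ell$. By the Gaussian representation formula for the odd periodic extension, $z(\cdot,s)$ is entire and bounded by $T\exp(|\operatorname{Im}x|^2/4\ell)$. The two-constants theorem gives

$$\max_{[0,1]}|z(\cdot,s)|\le C\delta^\omega e^{C/\ell}$$

with a fixed $\omega>0$.

For $t\in[0,T]$, let $s\le t$ be the last such endpoint, or $s=0$ if there is none. Then $|F\cap(s,t)|\le C\sqrt\ell$. The maximum principle gives

$$\|z\|_\infty\le C\delta^\omega e^{C/\ell}+C\sqrt\ell .$$

With $\ell=2C/(\omega|\log\delta|)$ we obtain $|J(u)-J(\bar u)|\le C'|\log\delta|^{-1/2}$ for small $\delta$. This is the modified condition. Letting $\delta\to0$ shows that $\bar u$ is optimal. ■

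## 6. CONCLUSION

For the distributed problem $(P)$, the generalized bang-bang principle does not depend on the existence of a Lagrange multiplier. With one obstacle it always holds. With two obstacles it follows from a Hölder-type condition of any order on either of them, and it may fail without such a condition. We have not determined the weakest admissible modulus in $(H)$: every power of $\delta$ is sufficient, while $|\log\delta|^{-1/2}$ is not.
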